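# Apple Tasting by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the apple tasting model an on-line learner accepts or rejects each instance, and sees the label only if it accepts. Helmbold, Littlestone and Long proved that every apple tasting algorithm can be matched, to within a factor of 9, by a deterministic full-feedback algorithm whose rejections are overruled at random. We give a short proof of this theorem. It rests on one cost measure and one induction, and it lowers the factor to 4. Their general lower bound follows in two lines. We also derive their tight bounds in terms of the size of the class, with equal or better constants.

## 1 Introduction

A buyer watches apples go by and must taste or discard each one on sight. Tasting a bad apple is a mistake, and so is discarding a good one, but only tasting reveals which kind the apple was. This is the *apple tasting* model of Helmbold, Littlestone and Long [HLL00a]. In the *standard* model [Lit88], the learner is told the label whatever it does.

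A buyer who has a standard algorithm can follow its advice, except that now and then, at random, she tastes an apple that it would discard. The main theorem of [HLL00a] (Theorems 11 and 12 and Corollary 13 there) says that nothing does much better. Suppose that some apple tasting algorithm expects at most $M<T/2$ mistakes in $T$ trials. Then some deterministic standard algorithm makes at most $2M$ false positive and $12M^2/T$ false negative mistakes on sequences of any length. Random tasting turns any such algorithm into one that expects at most $9M$ mistakes.

Our proof charges a standard algorithm 1 for a false positive and $k$ for a false negative. It consists of two statements about this cost.

- A standard algorithm of cost $C$ gives an apple tasting algorithm that expects at most $C+T/(k+1)$ mistakes (Lemma 1).
- An apple tasting algorithm that expects at most $M$ mistakes gives a standard algorithm of cost at most $2M$, provided that $2Mk<T$ (Lemma 3).

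The largest permitted $k$ has $T/(k+1)\le 2M$, so the round trip gives at most $4M$ mistakes.

For an example, suppose that exactly one of $n$ instances is good. Rejecting until the good one appears has cost $k$, so the first statement gives about $2\sqrt T$ mistakes when $k\approx\sqrt T$. Every standard algorithm has cost at least $\min\{k,n-1\}$, so the second statement gives $2M\ge\min\{k,n-1,T/k\}$. This has the same order when $n$ is large.

Both conversions use ideas from [HLL00a]. These are random tasting, and showing the apple taster $k$ copies of an instance and rounding the probability that it accepts one. The weighted count appears in their Lemma 5 and is studied for its own sake in [LL93, HLL00b]. Indeed, unrolling our induction gives essentially their standard algorithm.

What is new is the analysis. They define a transformation that simulates the apple taster on the whole repeated history, and bound its mistakes on short sequences. A second transformation and two more lemmas carry the bound to long sequences, and a case analysis then bounds the false negatives. Their lower bound needs a further lemma and a further case analysis. We replace all of this with the observation that the condition $2Mk<T$ still holds after the first mistake, which uses up $k$ trials and at least $1/2$ of $M$. Only the first mistake therefore needs to be examined, and the length of the sequence plays no part. Recursion on the class that survives a mistake goes back to Littlestone [Lit88].

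The closest later work is by Raman, Subedi, Raman and Tewari [RSRT24]. They introduce unbalanced mistake trees, use them to build hard sequences and a standard algorithm with few false negatives, and then apply the random tasting bound of [HLL00a]. Their theorem determines the growth in $T$ for each fixed class, and does not assert a universal factor at every $T$. Our proof needs no trees or dimensions. Other recent work treats deterministic [CM24] and self-directed [DPR26] apple tasting.

Section 2 fixes notation. Section 3 contains the whole proof of the main theorem (Theorem 4). Section 4 applies it to bounds in terms of the size of the class. No result from the papers above is assumed.

## 2 Preliminaries

We follow the notation of [HLL00a]. Let $X$ be a finite set, $\mathcal F$ a nonempty class of functions from $X$ to $\{0,1\}$, and $T$ a positive integer. A target $f\in\mathcal F$ and a sequence $\sigma=x_1,x_2,\ldots$ of instances are fixed in advance. On trial $t$ the learner sees $x_t$ and predicts 1 (accepts) or 0 (rejects).

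An *apple tasting algorithm* $A$ may use random bits and keep an internal state. It is told $f(x_t)$ only when it accepts. Let $\mathrm{AL}(A,\sigma,f)$ be its expected number of mistakes, and put

$$\mathrm{AL}(A,\mathcal F,T)=\max_{f\in\mathcal F,\ \sigma\in X^T}\mathrm{AL}(A,\sigma,f),\qquad \mathrm{ALC}(\mathcal F,T)=\inf_A \mathrm{AL}(A,\mathcal F,T).$$

If two functions differ on $x_1$, then the first prediction is wrong with probability at least $1/2$ for one of them. Hence

$$\mathrm{AL}(A,\mathcal F,T)\ge 1/2\quad\text{whenever } |\mathcal F|\ge2. \tag{1}$$

A *standard algorithm* $B$ is deterministic and is told $f(x_t)$ after every trial. Let $L_+(B,\sigma,f)$ count its false positives (wrong acceptances) and $L_-(B,\sigma,f)$ its false negatives (wrong rejections). Let $L_+(B,\mathcal F)$ and $L_-(B,\mathcal F)$ be the suprema over all $f\in\mathcal F$ and all finite $\sigma$. Over the same range, define the *cost*

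$$C_k(B,\mathcal F)=\sup_{\sigma,f}\ \bigl(L_+(B,\sigma,f)+k\,L_-(B,\sigma,f)\bigr).$$

## 3 Transformations

### 3.1 From Standard Algorithms to Apple Tasters

**Transformation *Taste*.** Given a standard algorithm $B$ and $\varepsilon\in[0,1]$, the algorithm $\mathrm{Taste}(B,\varepsilon)$ does the following on trial $t$.

- It obtains $B$'s prediction $\xi_t$ on $x_t$, giving $B$ only the examples accepted so far as its history.
- It tosses a fresh coin that shows heads with probability $\varepsilon$.
- It accepts if $\xi_t=1$ or the coin shows heads.

The algorithm $\mathrm{STtoAP}(B,K,T)$ of [HLL00a] is the case $\varepsilon=\min\{1,\sqrt{K/T}\}$.

**Lemma 1** *If $0<\varepsilon\le1$ and $k\ge 1/\varepsilon-1$, then*

$$\mathrm{AL}(\mathrm{Taste}(B,\varepsilon),\mathcal F,T)\le C_k(B,\mathcal F)+\varepsilon T.$$

**Proof:** Fix $\sigma$ and $f$. The accepted trials form a run of $B$ in the standard model. If this run has $m_+$ false positives and $m_-$ false negatives, then $m_++km_-\le C_k(B,\mathcal F)$.

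Every wrong acceptance is counted by $m_+$ or occurs on heads. Their expected number is thus at most $\mathbf E(m_+)+\varepsilon T$.

Call trial $t$ *critical* if $\xi_t=0$ and $f(x_t)=1$, and let $N$ be the expected number of critical trials. The wrong rejections are the critical trials with tails, and $m_-$ counts those with heads. Whether a trial is critical is settled before its coin is tossed. So the expected number of wrong rejections is $(1-\varepsilon)N\le k\varepsilon N=k\,\mathbf E(m_-)$. Adding the two bounds proves the lemma. □

**Corollary 2** *If $L_+(B,\mathcal F)\le M_+$ and $L_-(B,\mathcal F)\le M_-$, then*

$$\mathrm{AL}(\mathrm{STtoAP}(B,M_-,T),\mathcal F,T)\le M_++2\sqrt{TM_-}.$$

**Proof:** If $0<M_-\le T$, Lemma 1 with $\varepsilon=\sqrt{M_-/T}$ and $k=1/\varepsilon-1$ gives the bound $M_+-M_-+2\sqrt{TM_-}$. If $M_-=0$, there are no critical trials and no heads, so there are at most $M_+$ mistakes. If $M_->T$, the claimed bound exceeds $T$. □

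### 3.2 From Apple Tasters back to Standard Algorithms

The reverse direction is a single induction.

**Lemma 3** *Let $k$ be a positive integer. If $\mathrm{AL}(A,\mathcal F,T)\le M$ and $2Mk<T$, then some standard algorithm $B$ has $C_k(B,\mathcal F)\le 2M$.*

**Proof:** We use strong induction on $T$, for all $A$, $\mathcal F$ and $M$ at once. If $|\mathcal F|=1$, then $B$ need make no mistakes. Otherwise $M\ge1/2$ by (1), and so $k<T$.

Let $p(x)$ be the probability that $A$ accepts at least once when it is started on $k$ copies of $x$. This does not depend on the target, because $A$ sees no label until it accepts. Up to its first mistake, $B$ accepts $x$ exactly when $p(x)\ge1/2$.

Suppose that the first mistake occurs on an instance $x$ with label $y$, and costs $w$. Then $A$ expects at least $w/2$ mistakes on $k$ copies of $x$ labeled $y$:

- if $y=0$, then $w=1$, and $A$ accepts a copy with probability at least $1/2$;
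- if $y=1$, then $w=k$, and $A$ rejects all $k$ copies with probability more than $1/2$.

The target lies in $\mathcal F'=\{f\in\mathcal F:f(x)=y\}$. Let $A'$ be the algorithm that privately runs $A$ on these $k$ copies, answering each acceptance with $y$, and then lets $A$ continue on the real trials. For a target in $\mathcal F'$, the $k$ private trials and $T-k$ real ones together form a run of $A$ of length $T$. Therefore

$$\mathrm{AL}(A',\mathcal F',T-k)\le M-w/2,\qquad\text{and}\qquad 2(M-w/2)k<T-wk\le T-k.$$

By induction some $B'$, depending only on $(x,y)$, has $C_k(B',\mathcal F')\le 2M-w$. After its first mistake $B$ hands over to $B'$, so its total cost is at most $2M$. □

We can now prove the main theorem. Part (a) provides the standard algorithm of Theorem 11 of [HLL00a], with 8 in place of 12, and improves the round trip. Part (b) is their Theorem 12.

**Theorem 4** *Let $|\mathcal F|\ge2$, and let $A$ be an apple tasting algorithm with $M=\mathrm{AL}(A,\mathcal F,T)<T/2$.*

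*(a) There is a standard algorithm $B$ that makes at most $2M$ mistakes on every sequence with a target in $\mathcal F$, has $L_-(B,\mathcal F)\le 8M^2/T$, and satisfies*

$$\mathrm{AL}\bigl(\mathrm{STtoAP}(B,4M^2/T,T),\mathcal F,T\bigr)\le 4M.$$

*(b) For every real $c\ge1$, every standard algorithm $B$ with $L_+(B,\mathcal F)\le 2cM$ and $L_-(B,\mathcal F)\le 12cM^2/T$ satisfies*

$$\mathrm{AL}\bigl(\mathrm{STtoAP}(B,12cM^2/T,T),\mathcal F,T\bigr)\le 9cM.$$

**Proof:** Let $k$ be the largest integer with $2Mk<T$. Then $k\ge1$ and $T\le 2M(k+1)\le4Mk$. Lemma 3 gives a $B$ with $C_k(B,\mathcal F)\le2M$. It makes at most $2M$ mistakes, of which at most $2M/k\le 8M^2/T$ are false negatives. Lemma 1 applies with $\varepsilon=2M/T\ge 1/(k+1)$ and gives the bound $2M+2M$. This proves (a).

For (b), Corollary 2 gives the bound $2cM+2\sqrt{12c}\,M\le 9cM$. □

The rest of this section draws consequences. The first is Corollary 13 of [HLL00a], which asks for an integer parameter. We obtain it with 5 in place of 9.

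**Corollary 5** *For all $\mathcal F$ and $T$ there are a standard algorithm $B$ and an integer $K\ge0$ with*

$$\mathrm{AL}(\mathrm{STtoAP}(B,K,T),\mathcal F,T)\le 5\,\mathrm{ALC}(\mathcal F,T).$$

**Proof:** If $|\mathcal F|=1$, take a mistake-free $B$ and $K=0$. If $\mathrm{ALC}(\mathcal F,T)\ge T/2$, any choice works. Otherwise, since $2+\sqrt8<5$, we can choose $A$ with $M<T/2$ and $(2+\sqrt8)M\le5\,\mathrm{ALC}(\mathcal F,T)$. Take $B$ and $k$ as in the last proof.

If $L_-(B,\mathcal F)=0$, then $K=0$ gives at most $2M$ mistakes. If not, then $4M^2/T\ge1/2$, so $K=\lceil 4M^2/T\rceil\le\min\{T,8M^2/T\}$. Lemma 1 with $\varepsilon=\sqrt{K/T}\ge 2M/T$ gives the bound $2M+\sqrt{KT}\le(2+\sqrt8)M$. □

**Remark.** The wording of Corollary 13 in [HLL00a] chooses $B$ before $T$, whereas its proof, like ours, chooses $B$ after $T$. The latter order is necessary. Take the singletons on $\{1,\ldots,n\}$ with $n>325$. Here $\mathrm{ALC}\le 2\sqrt T$ by Corollary 2, and $\mathrm{ALC}\le n-1$ by accepting every instance that might be good. Suppose that one $B$ came within a factor 9 for all $T$.

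For $T>81(n-1)^2$ we must have $K=0$, since otherwise repeating a bad instance causes at least $\sqrt T$ expected mistakes. Then $B$ must accept each of $1,\ldots,n-1$ in turn when the earlier ones are labeled 0. If it did not, the first instance it rejected could be the good one, and could be repeated to the end without feedback. But now at $T=n-1$ every choice of $K$ makes $n-1>18\sqrt{n-1}$ mistakes on this sequence with target $n$, a contradiction.

Theorem 4 also gives the general lower bound.

**Corollary 6** *Let $M_+,M_-\ge0$, and suppose that every standard algorithm $B$ has $L_+(B,\mathcal F)\ge M_+$ or $L_-(B,\mathcal F)\ge M_-$. Then*

$$\mathrm{ALC}(\mathcal F,T)\ge\tfrac12\min\Bigl\{T,\ M_+,\ \max\bigl\{M_-,\sqrt{TM_-/2}\bigr\}\Bigr\}.$$

**Proof:** If $|\mathcal F|=1$, then $M_+$ or $M_-$ is 0. Otherwise, let $M=\mathrm{AL}(A,\mathcal F,T)$ satisfy $2M<\min\{T,M_+\}$. The $B$ of Theorem 4(a) has $L_+(B,\mathcal F)<M_+$, so $M_-\le L_-(B,\mathcal F)\le\min\{2M,8M^2/T\}$. □

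This contains Theorem 9 of [HLL00a]. For $T\le\min\{M_+,M_-\}$ the bound is $T/2$. For $T\ge\min\{M_+,M_-\}$ it is at least $\frac12\min\{\sqrt{TM_-/2},M_+\}$, where they have $\frac12\min\{\sqrt{TM_-/4},M_+\}$.

## 4 General bounds from the size of the class

Throughout this section let

$$n=|\mathcal F|\ge2,\qquad u=\frac T{\ln n},\qquad G=\sqrt{\frac{T\ln n}{\ln(1+u)}}.$$

Following [HLL00a], call $\mathcal F$ *amply splittable* if, whenever $V\subseteq\mathcal F$ and $j$ is an integer with $0<j<|V|$, some instance is labeled 0 by exactly $j$ members of $V$. The initial segments of $\{1,\ldots,n\}$ are an example.

**Theorem 7** $\mathrm{ALC}(\mathcal F,T)\le\min\{T/2,\ 5G,\ n-1\}$.

**Theorem 8** *If $\mathcal F$ is amply splittable, then* $\mathrm{ALC}(\mathcal F,T)\ge\min\{T/2,\ G/8,\ (n-1)/2\}$.

These are Theorems 14 and 15 of [HLL00a], which have $8G$ in place of $5G$ and $(n-1)/(2\sqrt2)$ in place of $(n-1)/2$. The proofs there import trade-off bounds from [HLL00b]. We argue directly, using two familiar devices. One is the halving algorithm [BF72, Lit88] with a shifted threshold. The other is a recursion on two mistake budgets, as in the egg-dropping argument of [SZB10] and the trees of [RSRT24].

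**Proof of Theorem 7:** Tossing a fair coin achieves $T/2$. Accepting whenever some consistent function says 1 achieves $n-1$, since every mistake is then a false positive and eliminates a function.

For the middle term, put $\beta=(1+u)^{-1/4}$. Let $B$ accept exactly when at least a fraction $\beta$ of the consistent functions say 1. A false positive multiplies their number by at most $1-\beta\le e^{-\beta}$, and a false negative multiplies it by at most $\beta$. The target always survives, so Corollary 2 applies with

$$M_+=(1+u)^{1/4}\ln n,\qquad M_-=\frac{4\ln n}{\ln(1+u)}.$$

Here $2\sqrt{TM_-}=4G$. Since $G=\sqrt{u/\ln(1+u)}\,\ln n$, the inequality $M_+\le G$ is equivalent to $\ln(1+u)\le u/\sqrt{1+u}$. That is $z\le\sinh z$ at $z=\frac12\ln(1+u)$. □

**Proof of Theorem 8:** Let $a$ and $b$ be positive integers with $\binom{a+b}b\le n$. We claim that any standard algorithm can be forced to make $a$ false positives or $b$ false negatives. Take a subclass of size $\binom{a+b}b$. Present an instance that $\binom{a+b-1}{b}$ of its members label 0, so that the other $\binom{a+b-1}{b-1}$ label it 1. Contradict the prediction and keep the members that agree with the label. This leaves the same situation with $a$ reduced by 1 after a false positive, or with $b$ reduced by 1 after a false negative. When $a$ or $b$ reaches 0, one function remains to serve as the target. This proves the claim, and Corollary 6 gives

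$$\mathrm{ALC}(\mathcal F,T)\ge\min\bigl\{T/2,\ a/2,\ \sqrt{Tb/8}\bigr\}. \tag{2}$$

Put $s=\ln n/(8\ln(1+u))$ and $b=\lceil s\rceil$, so that $\sqrt{Tb/8}\ge G/8$. If $b=1$, apply (2) with $a=n-1$.

Otherwise $b\le2s$, and we take $a=T$. With $q=(1+u)^{-2}$, the binomial probability $\binom{T+b}b q^b(1-q)^T$ is at most 1. Also $1/(1-q)=1+1/(2u+u^2)\le e^{1/(2u)}$. Hence

$$\ln\binom{T+b}b\le 2b\ln(1+u)+\frac T{2u}\le\frac{\ln n}2+\frac{\ln n}2,$$

and (2) applies again. □

## 5 Conclusion

The two models are linked by one number, the price $k$ of a false negative. Tasting with probability $1/(k+1)$ makes each false negative worth $k$ missed apples to the learner. Repeating each instance $k$ times gives it the same worth to the adversary. Keeping this price fixed in both directions makes the proof short and gives the factor 4.

We do not know the best possible factor. As in [HLL00a], the standard algorithm depends on acceptance probabilities of $A$, and we make no claim that it is efficient.
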